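# A Sign-Based Proof of Residual-to-CCT Control for Event-Structured Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical clearing time (CCT) is the deadline for removing a fault from a power system before its generators fall out of step. Hao, Hu, Zhong, and Wang estimate it with an event-structured physics-informed neural network (ES-PINN) and bound the error by the residuals of the network. Their proof approximates the stability margin uniformly, localizes a grid cell, and then estimates a root inside that cell. We give a shorter proof that uses only the sign of the learned margin. That sign records whether a sum of $N$ positive terms is above or below one, and each alternative places the queried clearing time on one side of an explicit threshold. At a root, both conclusions hold. The argument is self-contained and recovers the whole theorem with its original constants. It also needs a weaker small-error condition and gives separate bounds for early and late estimates.

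## 1 Introduction

Protection equipment must remove a fault before the rotor angles of the generators drift too far apart. Computing the available time requires many simulations, so it is attractive to replace them with a learned surrogate. One then needs to know how far the errors of the surrogate can move the computed deadline.

Hao et al. (2026, Theorem 1) answer this question for ES-PINN. They bound the trajectory error by the residuals of the two learned phases, and they bound the CCT error by the trajectory, smoothing, sampling, and root-finding errors. Most of their proof concerns the second bound. It compares the learned and exact margins through three intermediate functionals, and then treats the grid search and the root separately.

This note starts from the observation that the selected grid cell and its zeros depend only on the sign of the learned margin. It therefore suffices to ask what each sign implies. Two facts give the answer: if $N$ positive numbers have sum at least $1$, one of them is at least $1/N$; if they have sum at most $1$, all of them are at most $1$.

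The contributions are as follows. **(i)** One pair of implications replaces the uniform margin approximation, the cell localization, and the root estimate. **(ii)** The trajectory bound follows from one classical integration across the clearing event. **(iii)** With no additional work, the proof weakens the small-error condition and separates the two directions of the CCT error.

### 1.1 Related Work

The model, the theorem, and the route from residuals through trajectories to the CCT are due to Hao et al. (2026). So is the idea of applying transversality of the exact margin at the learned root. Theirs is the only earlier proof of the theorem that we know.

Bounding an ODE error by its defect is classical (Gronwall 1919; Hairer, Nørsett, and Wanner 1993, Section I.10). Hillebrecht and Unger (2022) apply this estimate to PINNs and note that the Lipschitz constant may depend on time. Lemma A.1 below is that estimate with a piecewise constant coefficient, and we claim no novelty for it. Tripathi and Raissi (2026) obtain defect bounds for trajectories and jump times of hybrid systems with state-triggered events, which is a different problem from locating a CCT.

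The one-sidedness of log-sum-exp has been used to certify temporal-logic specifications (Gilpin, Kurtz, and Lin 2020) and safe sets (Liu and Fitzsimmons 2025). Enclosing a level set between shifted levels of a nearby function is familiar in statistics (Chen, Genovese, and Wasserman 2015). Chaudhry et al. (2020, Theorem 1) bound a threshold-time error by a trajectory error divided by a slope, assuming that both crossing times lie in one transverse neighborhood. Our argument is in the same spirit as these works, but it invokes none of their results.

## 2 Problem Setup

We use the setting of Hao et al., fix one contingency, and omit its index. The severity $\alpha$ lies in a compact interval $\mathcal A_0$. The fault starts at time $t_f$ and is removed at $t_c\in\mathcal T=[t_{c,\min},t_{c,\max}]\subset(t_f,T)$.

The state $x=(\delta,\omega)\in\mathbb R^{2n_g}$ lists the angles and speeds of $n_g\ge2$ generators. It is continuous on $[0,T]$, equals the equilibrium $x_0$ on $[0,t_f]$, and solves

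$$
\dot x=f_2(x;\alpha)\ \text{ on } I_2=(t_f,t_c),\qquad
\dot x=f_3(x;\alpha)\ \text{ on } I_3=(t_c,T).
$$

Here $f_2$ and $f_3$ are the fault-on and post-clearing swing vector fields. Their particular form plays no role.

Write $\delta_{ij}=\delta_i-\delta_j$. For a threshold $\Delta_{\max}>0$, the hard margin and the CCT are

$$
m(\alpha,t_c)=\max_{t\in[0,T],\ i<j}|\delta_{ij}(t;\alpha,t_c)|-\Delta_{\max},
$$

$$
\mathrm{CCT}(\alpha)=\sup\{t_c\in\mathcal T:\ m(\alpha,s)<0\text{ for all }s\in[t_{c,\min},t_c]\}.
$$

## 3 Event-Structured PINN

The surrogate $\widehat x=(\widehat\delta,\widehat\omega)$ equals $x_0$ on $[0,t_f)$, a component $\widehat x^{(2)}(t;\alpha)$ on $[t_f,t_c)$, and a component $\widehat x^{(3)}(t;\alpha,t_c)$ on $[t_c,T]$. We need only two properties of the ES-PINN architecture. First, the components are continuous in $(t,t_c)$ and absolutely continuous in $t$. Second, they are chained exactly:

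$$
\widehat x^{(2)}(t_f;\alpha)=x_0,\qquad
\widehat x^{(3)}(t_c;\alpha,t_c)=\widehat x^{(2)}(t_c;\alpha). \tag{1}
$$

As in the original proof, the state norm satisfies $|\delta_i|\le\|(\delta,\omega)\|$ for every $i$. For $q\in\{2,3\}$, the residuals and their uniform norms are

$$
r_q=\partial_t\widehat x^{(q)}-f_q(\widehat x^{(q)};\alpha),\qquad
\mathcal R_q=\sup_{\alpha\in\mathcal A_0,\ t_c\in\mathcal T}\int_{I_q}\|r_q\|\,dt .
$$

## 4 Boundary Extraction and Error Control

Take sample times $0=t_1<\dots<t_{N_t}=T$ with largest gap $h_t$, and put $N=N_t\binom{n_g}{2}$. Let $\beta>0$, $\varepsilon\ge0$, and $|z|_\varepsilon=\sqrt{z^2+\varepsilon^2}$, so that $|z|\le|z|_\varepsilon\le|z|+\varepsilon$. After moving $\Delta_{\max}$ into the exponent, the learned margin of Hao et al. reads

$$
M_\theta(\alpha,t_c)=\frac1\beta\log S,\qquad
S=\sum_{\ell=1}^{N_t}\sum_{i<j}
\exp\Big(\beta\big(|\widehat\delta_{ij}(t_\ell;\alpha,t_c)|_\varepsilon-\Delta_{\max}\big)\Big). \tag{2}
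$$

Thus $M_\theta$ has the sign of $S-1$, and $S$ is a sum of $N$ positive terms.

The margin is continuous in $t_c$. Indeed, the formula for $\widehat x(t_\ell;\alpha,t_c)$ changes only at $t_c=t_\ell$, where the two components agree by (1).

The extraction procedure scans a grid $t_{c,\min}=t_{c,0}<\dots<t_{c,J}=t_{c,\max}$ with largest gap $h_c$. It selects the first cell with

$$
M_\theta(\alpha,t_{c,p})<0\le M_\theta(\alpha,t_{c,p+1}). \tag{3}
$$

By continuity, such a cell contains a zero $t^\circ$ of $M_\theta(\alpha,\cdot)$. Root refinement returns a value $\widehat{\mathrm{CCT}}(\alpha)$ within $\tau_{\rm root}$ of one such zero.

**Theorem 1 (Uniform residual-to-hard-CCT control).** *Suppose that $f_2$ and $f_3$ have Lipschitz constants $\Lambda_2$ and $\Lambda_3$ on a common trajectory tube (assumption (A1) of Appendix A). Set*

$$
C_3=e^{\Lambda_3(T-t_{c,\min})},\qquad
C_2=e^{\Lambda_2(t_{c,\max}-t_f)}\,C_3,\qquad
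\mathcal E=C_2\mathcal R_2+C_3\mathcal R_3 .
$$

*Then*

$$
\sup_{\alpha\in\mathcal A_0,\ t_c\in\mathcal T,\ t\in[0,T]}
\|\widehat x(t;\alpha,t_c)-x(t;\alpha,t_c)\|\le\mathcal E. \tag{4}
$$

*Suppose also that the exact angle separations are $K_t$-Lipschitz in time (A2), and that the first hard crossing is interior with radius $\rho$, isolated with gap $\gamma$, and transverse with slope $\mu$ (A3). Define*

$$
\Xi_-=2\mathcal E+\varepsilon+\frac{\log N}{\beta},\qquad
\Xi_+=2\mathcal E+\frac{K_th_t}{2},
$$

*and assume that*

$$
\Xi_-<\gamma,\qquad \frac{\Xi_+}{\mu}+h_c\le\rho. \tag{5}
$$

*Then, for every $\alpha\in\mathcal A_0$, a cell satisfying (3) exists, and*

$$
-\frac{\Xi_-}{\mu}-\tau_{\rm root}
\ \le\ \widehat{\mathrm{CCT}}(\alpha)-\mathrm{CCT}(\alpha)\ \le\
\frac{\Xi_+}{\mu}+\tau_{\rm root}. \tag{6}
$$

*In particular, with $\Xi=2\mathcal E+\varepsilon+\log(N)/\beta+K_th_t$,*

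$$
\sup_{\alpha\in\mathcal A_0}\big|\widehat{\mathrm{CCT}}(\alpha)-\mathrm{CCT}(\alpha)\big|
\le\frac{\Xi}{\mu}+\tau_{\rm root}. \tag{7}
$$

The theorem of Hao et al. consists of (4) and (7), with the same $C_2$ and $C_3$. Its formal hypotheses are (A1)–(A3), $\Xi<\gamma$, and $2\Xi/\mu+h_c<\rho$. Since $\Xi_\pm\le\Xi$, these imply (5), so Theorem 1 contains their result in full.

The upper bound in (6) concerns the unsafe direction, in which the available time is overestimated. Once (5) holds, this bound carries no smoothing term. For six generators, $2001$ time samples, and $\beta=50$, as in their IEEE 30-bus setting, the omitted term $\log(N)/\beta$ is about $0.21$ rad.

## 5 Comparison of Proofs

Table 1 lists the steps of the two arguments. The main saving is that one lemma serves both the grid search and the root estimate.

| Stage | Hao et al. (2026) | Appendix A |
|---|---|---|
| Trajectory | Two Gronwall estimates and a transfer at $t_c$ | One integration |
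| Margin | Uniform approximation through three intermediate functionals, using Lipschitz bounds for log-sum-exp and the smoothed modulus | Comparison of $S$ with $1$ |
| Grid search | Signs on three intervals with a buffer $2\Xi/\mu$, a remark for $\Xi=0$, and bounds on both ends of the cell | Lemma A.2 at two nodes |
| Root | A further margin and transversality estimate | Lemma A.2 at the root |

*Table 1: Steps in the original proof and in the present one.*

## 6 Conclusion

The residual-to-CCT estimate follows from one integrating factor and two implications about the sign of the learned margin. The limitations of the original theorem remain. The constants grow exponentially with the horizon, the residual norms are integrals that finite collocation losses need not control, and the reference boundary is that of the reduced model.

## Appendix A: Formal Assumptions and Proof of Theorem 1

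We record the assumptions, prove the trajectory bound, and then determine what each sign of the learned margin says about the clearing time.

**Formal assumptions and notation.** The following hypotheses are those of Hao et al. All constants are independent of $\alpha\in\mathcal A_0$ and $t_c\in\mathcal T$. We write $t^\star=\mathrm{CCT}(\alpha)$ and suppress $\alpha$ in $m$ and $M_\theta$.

**(A1)** For $q=2,3$, the field $f_q(\cdot;\alpha)$ is $\Lambda_q$-Lipschitz on a tube containing the exact and learned trajectories.

**(A2)** Each exact separation $t\mapsto|\delta_{ij}(t;\alpha,t_c)|$ is $K_t$-Lipschitz on $[0,T]$.

**(A3)** The CCT is finite and uncensored, and there are $\rho,\gamma,\mu>0$ such that $[t^\star-\rho,t^\star+\rho]\subseteq\mathcal T$ and

$$
m(s)\le-\gamma\qquad\text{for } t_{c,\min}\le s\le t^\star-\rho, \tag{8}
$$

$$
\operatorname{sgn}(s-t^\star)\,m(s)\ge\mu|s-t^\star|\qquad\text{for } |s-t^\star|\le\rho. \tag{9}
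$$

**Lemma A.1 (Trajectory control).** *Under (A1), the bound (4) holds.*

*Proof.* Fix $\alpha$ and $t_c$. By (1), the error $e=\widehat x-x$ is absolutely continuous on $[0,T]$ and vanishes on $[0,t_f]$. For $t\ge t_f$, let $\Lambda(t)$ and $r(t)$ be the Lipschitz constant and the residual of the active phase, and put

$$
v(t)=\int_{t_f}^t\|\dot e(u)\|\,du,\qquad w(t)=\exp\int_t^T\Lambda(u)\,du .
$$

Then $\|e(t)\|\le v(t)\le v(T)$. In phase $q$ we have $\dot e=f_q(\widehat x)-f_q(x)+r_q$, so almost everywhere $\dot v\le\Lambda v+\|r\|$, that is, $\frac{d}{dt}(wv)\le w\|r\|$. Since $v(t_f)=0$, $w(T)=1$, and $w$ is nonincreasing,

$$
v(T)\le\int_{t_f}^Tw\|r\|\,dt\le w(t_f)\,\mathcal R_2+w(t_c)\,\mathcal R_3\le C_2\mathcal R_2+C_3\mathcal R_3 .\qquad\square
$$

**Lemma A.2 (Sign-to-location control).** *Assume (A1)–(A3) and $\Xi_-<\gamma$. Let $s\in W=[t_{c,\min},t^\star+\rho]$.*

*(a) If $M_\theta(s)\ge0$, then $s>t^\star-\rho$ and $s\ge t^\star-\Xi_-/\mu$.*

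*(b) If $M_\theta(s)\le0$, then $s\le t^\star+\Xi_+/\mu$.*

*Proof.* Consider the trajectories with clearing time $s$. Lemma A.1 gives $|\widehat\delta_{ij}-\delta_{ij}|\le2\mathcal E$ at all times.

(a) Here $S\ge1$, so some term in (2) is at least $1/N$. For that term, $|\widehat\delta_{ij}(t_\ell)|_\varepsilon\ge\Delta_{\max}-\log(N)/\beta$, and hence $|\delta_{ij}(t_\ell)|\ge\Delta_{\max}-\Xi_-$. Thus $m(s)\ge-\Xi_->-\gamma$, and (8) forces $s>t^\star-\rho$. Now either $s\ge t^\star$, or (9) gives $\mu(t^\star-s)\le-m(s)\le\Xi_-$.

(b) Here $S\le1$, so every term in (2) is at most $1$. Hence $|\widehat\delta_{ij}(t_\ell)|\le\Delta_{\max}$ and $|\delta_{ij}(t_\ell)|\le\Delta_{\max}+2\mathcal E$ for all pairs and samples. Every $t\in[0,T]$ is within $h_t/2$ of a sample, so (A2) gives $m(s)\le\Xi_+$. Now either $s\le t^\star$, or (9) gives $\mu(s-t^\star)\le m(s)\le\Xi_+$. $\square$

**Proof of Theorem 1.** Lemma A.1 proves (4). For the remaining claims, fix $\alpha$.

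The first grid node satisfies $t_{c,\min}\le t^\star-\rho$, so $M_\theta<0$ there by Lemma A.2(a). The last grid node in $W$ is strictly larger than $t^\star+\rho-h_c$, because the grid spans $\mathcal T\supseteq W$ with gaps at most $h_c$. By (5), this node exceeds $t^\star+\Xi_+/\mu$, so $M_\theta>0$ there by Lemma A.2(b). A cell satisfying (3) therefore exists, and the first one lies in $W$.

Both parts of Lemma A.2 apply to any zero $t^\circ$ in that cell, so

$$
-\Xi_-/\mu\ \le\ t^\circ-t^\star\ \le\ \Xi_+/\mu .
$$

Together with $|\widehat{\mathrm{CCT}}(\alpha)-t^\circ|\le\tau_{\rm root}$, this gives (6). Finally, (7) follows because $\Xi_\pm\le\Xi$ and $\alpha$ was arbitrary. $\square$
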